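# A Short Proof for Maximal-Capacity Channel Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task of finding, from input-output samples, the channel of largest capacity among several discrete memoryless channels (DMCs) is revisited. A short and self-contained proof is given for the main theorem of Egger, Bitar, Wachter-Zeh, Gündüz and Weinberger, which establishes the correctness and the sample complexity of their algorithm `BestChanID`. Capacity is shown to be Lipschitz in the Hellinger distance, which gives an explicit sample size for its estimation. A knockout tournament is used as the subroutine, and the cost of the whole elimination process is bounded by one application of Markov's inequality. The same proof shows that, with a smaller number of senses per round, the extra logarithmic factor relative to bandits with bounded rewards disappears.

**Index Terms.** Best-arm identification, Capacity estimation, Discrete memoryless channels, Hellinger distance, Sample complexity

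## I. Introduction

We study a transmitter that has several unknown DMCs at its disposal and wants to use the one with the largest capacity. It can learn about them only by sending training symbols, and it should send as few as a prescribed error probability allows. This is a best-arm identification problem with fixed confidence. It differs from the usual multi-armed bandit setting because the quality of an arm is a nonlinear function of its law, defined through an optimization over input distributions.

For bounded rewards, Karnin, Koren and Somekh [2] treated best-arm identification by exponential-gap elimination. Each round of their algorithm compares the remaining arms with a nearly best one. That arm is found by a probably approximately correct (PAC) subroutine, the median elimination of [3]. Egger et al. [1] formulated the channel problem and adapted both algorithms to it. Their main result [1, Theorem 1] bounds the error probability and the sample complexity of the resulting policy `BestChanID`. Learning the capacity of a single DMC from samples was also studied in [4].

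The proof in [1] is the only one we know of. It approximates capacity by a constrained version of its minimax formula and balances the resulting bias against a total variation bound. It then inverts a confidence width of order $\log n/\sqrt n$. Finally, it groups the channels by their gaps, imports a lemma of [2] on the decay of each group, and estimates several series. In total it uses ten lemmas, three propositions and a separate theorem on median elimination.

The ideas we use instead have precedents. Continuity of capacities was derived from continuity of output entropies in [5]. Lipschitz continuity of entropy in square-root coordinates is due to Sekatski et al. [6], and was extended to conditional entropy in [7]. Tail bounds for the square root of a binomial proportion go back to Okamoto [8]. The knockout tournament and its analysis are adapted from Falahatgar et al. [9]. Our treatment of a single elimination round follows [2], and bounding the expected cost of elimination on a good event is familiar from [10]. We prove everything we need from these works.

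*a) Contributions:* We prove [1, Theorem 1] for the same estimator, elimination rule and number of senses per round. The theorem leaves the choice of PAC subroutine open, and we use that freedom. There are three simplifications.

1. Measuring the estimation error in Hellinger distance removes the minimax formula, the pseudo-capacity and the inversion step.
2. In the tournament, only two estimates per level have to be accurate, so the counting argument of median elimination is not needed.
3. One expectation bounds the cost of all late eliminations. It replaces the grouping by gaps, the decay lemma and the three summation lemmas.

Beyond calculus and the inequalities of Jensen and Markov, we use only Chernoff's bound for the binomial distribution. With no further argument, the proof also shows that the additional logarithmic factor in [1, Theorem 1] can be avoided by sensing less.

*b) Outline:* Section II fixes the model, and Section III gives the confidence interval. Section IV states and proves the main theorem, using the subroutine analyzed in Section V. Section VI concludes. A short check of constants is placed in the appendix.

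## II. Preliminaries and System Model

Logarithms are natural, $[k]:=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For distributions $P,Q$ on a finite set, $\mathrm H(P)$ is the entropy and
$$h(P,Q):=\big\|\sqrt P-\sqrt Q\big\|$$
is the Hellinger distance, with roots taken entrywise. A DMC $W:\mathcal X\to\mathcal Y$ has rows $W_x:=W(\cdot\mid x)$. An input distribution $P$ induces the output distribution $PW:=\sum_xP(x)W_x$. The capacity is
$$\mathrm C(W):=\max_P\mathrm I(P;W),\qquad \mathrm I(P;W)=\mathrm H(PW)-\sum_xP(x)\mathrm H(W_x).\tag{1}$$

We are given $k\ge2$ unknown DMCs $W_1,\dots,W_k$ with common finite alphabets $\mathcal X,\mathcal Y$. A unique index $j^\star$ has the largest capacity, and the gap of channel $j$ is $\Delta_j:=\mathrm C(W_{j^\star})-\mathrm C(W_j)$. In one *sense*, the learner chooses a channel $j$ and a letter $x$ based on the past, and receives a fresh sample from $W_j(\cdot\mid x)$. The total number of senses is denoted by $\tau$.

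A procedure is *$(\varepsilon,\alpha)$-PAC* if, given a set $\mathcal S$ of channels, it returns with probability at least $1-\alpha$ a member whose capacity is within $\varepsilon$ of the largest capacity in $\mathcal S$.

We use Chernoff's bound [11] in the following form. Let $\hat p$ be the mean of $m$ independent Bernoulli$(p)$ variables, where $0<p<1$, and let $\mathrm{kl}(a,p):=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. Then $e^{-m\,\mathrm{kl}(a,p)}$ is an upper bound on $\Pr(\hat p\ge a)$ for $a\in[p,1]$, and on $\Pr(\hat p\le a)$ for $a\in[0,p]$.

## III. Capacity Estimator and a Confidence Interval

In this section we consider a single channel. Put $d:=|\mathcal Y|$ and $\lambda:=2+\log d$. Entropy has unbounded slope at the boundary of the simplex, but its slope is bounded in square-root coordinates. Capacity inherits this property.

**Lemma 1.** *Any two DMCs $V,W:\mathcal X\to\mathcal Y$ satisfy*
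$$|\mathrm C(V)-\mathrm C(W)|\le4\lambda\max_x h(V_x,W_x).$$

*Proof.* Consider $f(u):=-\sum_yu_y^2\log u_y^2$ on the convex set $\{u\in(0,1]^d:\|u\|\le1\}$. By $\log z\le z-1$,
$$|\partial_yf(u)|=2u_y|1+2\log u_y|\le2u_y\Big(1+\log d+2\log\frac1{\sqrt d\,u_y}\Big)\le2u_y\log d+\frac4{\sqrt d}.$$
Hence $\|\nabla f\|\le2\log d+4=2\lambda$, so $f$ is $2\lambda$-Lipschitz on this set and, by continuity, on its closure. Since $\mathrm H(Q)=f(\sqrt Q)$, all distributions $Q,Q'$ on $\mathcal Y$ satisfy
$$|\mathrm H(Q)-\mathrm H(Q')|\le2\lambda\,h(Q,Q').\tag{2}$$

Let $\eta:=\max_xh(V_x,W_x)$ and fix an input distribution $P$. For each $y$, the reverse triangle inequality in $L^2(P)$ gives
$$\Big(\sqrt{PV(y)}-\sqrt{PW(y)}\Big)^2\le\sum_xP(x)\Big(\sqrt{V_x(y)}-\sqrt{W_x(y)}\Big)^2.$$
Summing over $y$ yields $h(PV,PW)\le\eta$. By (1) and (2), $|\mathrm I(P;V)-\mathrm I(P;W)|\le4\lambda\eta$. This holds for every $P$, so the maxima also differ by at most $4\lambda\eta$. ∎

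We use the plug-in estimator of [1]. Given a *budget* $n\ge|\mathcal X|$, send each input letter $m:=\lceil n/|\mathcal X|\rceil$ times, which takes at most $2n$ senses. Let $\hat W_x$ be the empirical distribution of the outputs for letter $x$, and set $\hat{\mathrm C}^n(W):=\mathrm C(\hat W)$.

**Proposition 1.** *Let $\varepsilon,\alpha\in(0,1]$. If*
$$n\ge N(\varepsilon,\alpha):=\frac{32\,|\mathcal X||\mathcal Y|\,\lambda^2}{\varepsilon^2}\log\frac{3|\mathcal X|}{\alpha},$$
*then $\Pr\big(|\hat{\mathrm C}^n(W)-\mathrm C(W)|>\varepsilon\big)\le\alpha$.*

*Proof.* Applying $\log z\ge2(1-z^{-1/2})$ to both terms of $\mathrm{kl}$ gives
$$\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2+(\sqrt{1-a}-\sqrt{1-p})^2\ge(\sqrt a-\sqrt p)^2.$$
Fix $x$ and let $U_y:=m\big(\hat W_x(y)^{1/2}-W_x(y)^{1/2}\big)^2$. Chernoff's bound with $p=W_x(y)$ and $\sqrt a=\sqrt p\pm\sqrt{t/m}$ gives $\Pr(U_y>t)\le2e^{-t}$ for $t>0$. (A tail whose threshold lies outside $[0,1]$ is empty, and $U_y=0$ if $p\in\{0,1\}$.) Therefore
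$$\mathbb E\,e^{U_y/2}=1+\int_0^\infty\tfrac12e^{t/2}\Pr(U_y>t)\,dt\le3.$$
Since $m\,h(\hat W_x,W_x)^2=\sum_yU_y$, convexity of the exponential gives
$$\mathbb E\exp\Big(\frac{m\,h(\hat W_x,W_x)^2}{2d}\Big)\le\frac1d\sum_y\mathbb E\,e^{U_y/2}\le3.$$
By Markov's inequality and a union bound over $x$,
$$\Pr\Big(\max_xh(\hat W_x,W_x)>\frac\varepsilon{4\lambda}\Big)\le3|\mathcal X|\exp\Big(-\frac{m\varepsilon^2}{32d\lambda^2}\Big)\le\alpha.$$
Lemma 1 completes the proof. ∎

## IV. Best Channel Identification

We now recall `BestChanID` from [1]. Its accuracy and confidence parameters in round $r\ge1$ are $\varepsilon_r:=2^{-r}/4$ and $\delta_r:=\delta/(50r^3)$.

> **Algorithm 1:** `BestChanID` [1]
>
> **Require:** $0<\delta<1$. Start with $\mathcal C_1:=[k]$.
>
> For $r=1,2,\dots$, as long as $|\mathcal C_r|>1$:
>
> 1. Compute $\hat{\mathrm C}^{n_r}(W_j)$ from fresh samples for every $j\in\mathcal C_r$.
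> 2. Run an $(\varepsilon_r/2,\delta_r)$-PAC subroutine on $\mathcal C_r$, with its own samples, and call its output $j_r$.
> 3. Set $\mathcal C_{r+1}:=\{j\in\mathcal C_r:\hat{\mathrm C}^{n_r}(W_j)\ge\hat{\mathrm C}^{n_r}(W_{j_r})-\varepsilon_r\}$.
>
> **Output:** the remaining channel.

With $\ell_r:=\log(|\mathcal X|/\delta_r)$, the budgets are
$$n_r:=\frac{1500\,|\mathcal X||\mathcal Y|\,\ell_r\Lambda_r^2}{\varepsilon_r^2},\qquad\Lambda_r:=\log\frac{100\,e^{2/5}|\mathcal Y|^{6/5}(|\mathcal X|\ell_r)^{4/5}}{\varepsilon_r^2}.\tag{3}$$
This is [1, Eq. (4)] with its constants written out, taken with equality as in the analysis there. We call it the *original schedule*. Replacing $\Lambda_r$ by the constant $\lambda$ gives the *reduced schedule*.

For $j\ne j^\star$, define
$$G_j:=\max\{1,\log\Delta_j^{-1}\},\qquad L_j:=\max\{1,\log(G_j/\delta)\}.$$

**Theorem 1.** *Run `BestChanID` with the original schedule and the subroutine `Knockout` of Section V. With probability at least $1-\delta$, it stops, outputs $j^\star$, and satisfies*
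$$\tau=\mathcal O\Big(\sum_{j\ne j^\star}\Delta_j^{-2}L_j\big(\log^2L_j+G_j^2\big)\Big).\tag{4}$$
*With the reduced schedule, the same statement holds with*
$$\tau=\mathcal O\Big(\sum_{j\ne j^\star}\Delta_j^{-2}L_j\Big).\tag{5}$$
*The implied constants are at most $|\mathcal X||\mathcal Y|$ times a fixed polynomial in $\log(|\mathcal X||\mathcal Y|)$.*

The first statement is [1, Theorem 1]. We have made explicit the conventions needed for its formula to be defined: the index with zero gap is omitted from the sum, and logarithms are truncated from below. As in the proof in [1], the bound on $\tau$ holds with probability at least $1-\delta$. For fixed alphabets, (5) has the order obtained in [2] for rewards in $[0,1]$.

The probabilistic part of the proof needs only the following properties of the budgets, which are checked in the appendix.

**Lemma 2.** *Both schedules satisfy $n_r\ge N(\varepsilon_r/2,\delta_r)$ and $4n_r\le n_{r+1}\le32n_r$.*

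*Proof of Theorem 1.* For $j\ne j^\star$, let $s_j$ be the least integer $r\ge1$ with $2^{-r}\le\Delta_j$. We regard $s_j$ as the deadline for eliminating $j$, and we bound $\tau$ by a constant multiple of
$$M:=\sum_{j\ne j^\star}n_{s_j}.$$

*One round.* Condition on the history before round $r$, and suppose that this round is played with $j^\star\in\mathcal C_r$. Call a channel *accurate* if its estimate in step 1 has error at most $\varepsilon_r/2$. By Proposition 1 and Lemma 2, a fixed channel is inaccurate with probability at most $\delta_r$. The same holds for $j_r$, because it is chosen independently of these estimates.

If $j^\star$ and $j_r$ are accurate, then $j^\star$ survives step 3, since $\mathrm C(W_{j^\star})\ge\mathrm C(W_{j_r})$. Summing over rounds,
$$\Pr(j^\star\text{ is ever eliminated})\le\sum_{r\ge1}2\delta_r\le\delta/2.\tag{6}$$
Now let $j\in\mathcal C_r\setminus\{j^\star\}$ and $r\ge s_j$, so that $\Delta_j\ge4\varepsilon_r$. If $j$ and $j_r$ are accurate and the subroutine succeeds, then
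$$\hat{\mathrm C}^{n_r}(W_{j_r})-\hat{\mathrm C}^{n_r}(W_j)\ge\Delta_j-\tfrac32\varepsilon_r>\varepsilon_r.$$
Thus $j$ survives the round with conditional probability at most $3\delta_r$.

*Late eliminations.* Let $E_{j,r}$ be the event that round $r$ is played with both $j$ and $j^\star$ in $\mathcal C_r$. We have just shown that $\Pr(E_{j,r+1})\le3\delta_r\Pr(E_{j,r})$ for $r\ge s_j$. Since $\delta_r$ decreases and $3/50<1/16$, for every $i\ge1$ we get
$$\Pr(E_{j,s_j+i})\le\prod_{r=1}^i3\delta_r\le\frac{\delta}{16^i\,i!}.$$
The total budget spent past the deadlines while $j^\star$ is present is
$$Z:=\sum_{j\ne j^\star}\sum_{i\ge1}n_{s_j+i}\,\mathbf 1\{E_{j,s_j+i}\}.$$
Lemma 2 gives $n_{s_j+i}\le32^in_{s_j}$, so $\mathbb EZ\le\delta M\sum_{i\ge1}2^i/i!<7\delta M$. By Markov's inequality,
$$\Pr(Z>14M)\le\delta/2.\tag{7}$$

*Total cost.* With probability at least $1-\delta$, neither of the events in (6) and (7) occurs. Assume this is the case. Then every round that is played satisfies
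$$|\mathcal C_r|\le2(|\mathcal C_r|-1)=2\sum_{j\ne j^\star}\mathbf 1\{E_{j,r}\}.$$
By Theorem 2 below and Lemma 2, the round takes at most $(2+c_0)|\mathcal C_r|n_r$ senses, where $c_0$ is an absolute constant. Lemma 2 also gives $\sum_{r\le s}n_r\le2n_s$. Hence
$$\tau\le2(2+c_0)\Big(\sum_{j\ne j^\star}\sum_{r\le s_j}n_r+Z\Big)\le32(2+c_0)M.$$
In particular the algorithm stops, and the channel that remains is $j^\star$.

It remains to evaluate (3) at $r=s_j$. By definition, $2^{s_j}\le2\max\{1,\Delta_j^{-1}\}$, and also $\Delta_j\le\log|\mathcal Y|$. Therefore
$$\varepsilon_{s_j}^{-2}=\mathcal O(\Delta_j^{-2}),\qquad s_j\le3G_j,\qquad\ell_{s_j}=\mathcal O(L_j),\qquad\Lambda_{s_j}=\mathcal O(G_j+\log L_j),$$
with constants polynomial in $\log(|\mathcal X||\mathcal Y|)$. Substituting in $M$ gives (4). With $\lambda$ in place of $\Lambda_{s_j}$, it gives (5). ∎

**Remark 1.** The proof applies to any PAC subroutine that draws its own samples and takes $\mathcal O(|\mathcal C_r|n_r)$ senses in round $r$. These are the properties required of median elimination in [1], so the argument covers that choice as well.

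## V. Approximate Best Channel Identification

We now supply the subroutine, a knockout tournament in the manner of [9]. The field halves at each level, so the effort per channel can grow polynomially with the level at the price of a constant factor. Let $a_i:=4i^2$, and note that $\sum_{i\ge1}2/a_i<1$.

> **Algorithm 2:** `Knockout`
>
> **Require:** $\varepsilon,\alpha\in(0,1]$ and a set of channels $\mathcal S_1:=\mathcal S$.
>
> For $i=1,2,\dots$, as long as $|\mathcal S_i|>1$:
>
> 1. Split $\mathcal S_i$ into pairs, leaving at most one channel unpaired.
> 2. Estimate the capacity of each paired channel from fresh samples, with budget $a_i^3N(\varepsilon,\alpha)$.
> 3. Form $\mathcal S_{i+1}$ from the unpaired channel, if any, and the channel with the larger estimate in each pair, breaking ties by index.
>
> **Output:** the remaining channel.

**Theorem 2.** *`Knockout` is $(\varepsilon,\alpha)$-PAC and always takes at most $c_0|\mathcal S|N(\varepsilon,\alpha)$ senses, where $c_0$ is an absolute constant.*

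*Proof.* For $a\ge1$ and $z\ge e$ we have $\log(az)\le a\log z$. Hence $a_i^3N(\varepsilon,\alpha)\ge N(\varepsilon/a_i,\alpha/a_i)$.

Condition on the history before level $i$, and fix a channel of largest capacity in $\mathcal S_i$. If it is unpaired, it advances. Otherwise, by Proposition 1, both estimates in its pair have error at most $\varepsilon/a_i$, except with probability $2\alpha/a_i$. When they do, the winner's capacity is within $2\varepsilon/a_i$ of the largest in $\mathcal S_i$. Summing over levels, the largest remaining capacity drops by at most $\varepsilon$ in total, except with probability $\alpha$.

For the cost, note that $|\mathcal S_{i+1}|-1\le(|\mathcal S_i|-1)/2$. Every level that is played therefore has $|\mathcal S_i|\le2(|\mathcal S_i|-1)\le2^{2-i}|\mathcal S|$. An estimate takes at most twice its budget, so the claim holds with $c_0:=8\sum_{i\ge1}a_i^32^{-i}<\infty$. ∎

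## VI. Conclusion

We proved the guarantee of [1] for `BestChanID` from a Lipschitz bound for capacity, a knockout tournament and a first-moment bound on late eliminations. The argument also shows that, for fixed alphabets, the bound of [2] for bounded rewards carries over to capacities with no extra logarithmic factor. We did not optimize the constants. For Gaussian arms, a finer dependence on the gaps is known [10], [12], and it would be interesting to obtain such bounds for channels.

## Appendix

### A. Proof of Lemma 2

Write $\Lambda_r=\lambda$ for the reduced schedule. We have $\ell_r\ge\log50$, and in the original schedule $\Lambda_r\ge\log(100|\mathcal Y|)\ge\lambda$. In both cases,
$$N(\varepsilon_r/2,\delta_r)=\frac{128\,|\mathcal X||\mathcal Y|\,\lambda^2(\ell_r+\log3)}{\varepsilon_r^2}\le\frac{256\,|\mathcal X||\mathcal Y|\,\Lambda_r^2\ell_r}{\varepsilon_r^2}\le n_r.$$

Next, $0\le\ell_{r+1}-\ell_r\le\log8\le\ell_r$. In the original schedule it follows that
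$$0\le\Lambda_{r+1}-\Lambda_r=\log4+\tfrac45\log(\ell_{r+1}/\ell_r)\le\log8\le\Lambda_r.$$
Thus, in both schedules, the ratios $\ell_{r+1}/\ell_r$ and $\Lambda_{r+1}/\Lambda_r$ lie in $[1,2]$. Since $\varepsilon_{r+1}=\varepsilon_r/2$, equation (3) gives $4\le n_{r+1}/n_r\le4\cdot2\cdot2^2=32$. ∎
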